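# A Perceptron Proof of the Generalization Bound for Large $L_qL_p$ Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the generalization bound of Balcan and Berlind (2014) for learning with large $L_qL_p$ margins. One potential function yields a Perceptron-style mistake bound for every finite $p\ge1$, and a majority vote turns it into an error bound. The proof uses no shattering, covering numbers or Khintchine inequality, and it removes every $\log n$ from the bound. A short supplement covers the $L_qL_p$ support vector machine itself, with $\log n$ in place of $\log^2 n$.

## 1 INTRODUCTION

The oldest explanation of why a margin helps is the analysis of the Perceptron. The signed examples on which the algorithm errs have a long sum, because each has a large component along the target. They also have a short sum, because each was a mistake. Hence there are few of them. We apply this reasoning to the $L_qL_p$ margin

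$$\gamma_{q,p}(D,w)=\inf_{x\sim D}\frac{|w\cdot x|}{\|w\|_q\|x\|_p},\qquad \frac1p+\frac1q=1 .$$

The main theorem of Balcan and Berlind (2014, Theorem 4) says that a large margin gives fast learning for any finite $p\geq 1$, provided the $L_{2,p}$ norm of the data matrix grows sublinearly. Their proof bounds a fat-shattering dimension using the Khintchine inequality. It then invokes a theorem of Bartlett and Shawe-Taylor (1999), which rests on symmetrization and on the covering bound of Alon et al. (1997).

In this work we show that the Perceptron's reasoning suffices. Let $u_j$ be the sum, and $s_j$ the Euclidean norm, of the $j$th coordinates of the signed past mistakes. Our learner predicts the label that would make

$$\Phi=\sum_j \left(u_j^2/s_j\right)^p$$

larger. On a mistake, $\Phi$ therefore moves to the smaller of its two possible values, and convexity bounds their average. The same calculation works for $p<2$ and for $p\ge2$.

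Section 3 contains the whole proof. The theorem asks only for an efficient learner, but its original proof also applies to every linear separator with a large margin on the sample. Section 4 recovers that conclusion as well.

### Related Work

Results on partial concept classes offer replacements for the last step of the original proof. One can use disambiguation (Alon et al., 2021), as Aiyer et al. (2026) do to bound covering numbers. There is also an $\epsilon$-net theorem for such classes with a single logarithm (Bourneuf et al., 2025; see Alon et al., 2026). As Ashlagi et al. (2026) note, the one-inclusion graph learner of Aden-Ali et al. (2023) turns a fat-shattering bound into a rate with no logarithm, though that result gives no polynomial running time. We therefore claim the proof as our contribution, rather than the statistical rates. Each of these routes keeps the Khintchine and shattering steps and follows them with a general combinatorial theorem. Ours needs none of the three.

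Our argument follows the pattern of Novikoff (1962), which Grove et al. (2001) extended to $p\geq2$. Diagonal AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) has regret governed by the $L_{2,1}$ norm, and at $p=1$ our rule is a close relative of it. For general $p$ the closest work is that of Foster et al. (2017, 2018), who derive online learners from the potential functions behind martingale inequalities. Their $\ell_p$ regret bound (2017) uses Burkholder's function and a doubling scheme, and carries an extra factor $\max(p,q)^2\log^2 n$.

Several ingredients are classical. Lemma 1 is the two-point inequality of Bonami (1970). Lemma 2 is a deterministic form of the square function inequality for conditionally symmetric martingales, whose sharp constants were studied by Davis (1976) and Wang (1991); see Beiglböck and Siorpaes (2015) for other pathwise forms. Bounding a quotient such as $u^2/s$ and then applying Cauchy–Schwarz is a device found in Garsia (1973). We have not seen the potential $\Phi$ used for general $p$. The passage from mistakes to error follows Littlestone (1989), with voting as in Freund and Schapire (1999) and an exponential moment as in Zhang (2005). Section 4 combines the double sample of Vapnik and Chervonenkis (1971) with the idea of counting classifiers through a mistake bound (Zhang, 2002).

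## 2 PRELIMINARIES

Fix $1\le p<\infty$ and its dual exponent $q$. Examples are drawn i.i.d. from a distribution $D$ on $X\subseteq\mathbb R^d$ and labeled by $h^*(x)=\operatorname{sign}(w^*\cdot x)$, where $\|w^*\|_q=1$. We write $\mathsf{err}_D(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]$. Running times count arithmetic operations and real powers.

For a list $\mathbf V=(v^1,\dots,v^m)$ of vectors in $\mathbb R^d$, put

$$u_j=\sum_{i=1}^m v^i_j,\qquad s_j=\Big(\sum_{i=1}^m (v^i_j)^2\Big)^{1/2},\qquad \|\mathbf V\|_{2,p}=\Big(\sum_{j=1}^d s_j^p\Big)^{1/p}.$$

The last quantity is a norm on $d\times m$ matrices, and it is unaffected by the signs of the $v^i$.

We assume throughout that, for some $\gamma>0$, $C>0$ and $\alpha<1$,

$$|w^*\cdot x|\ge\gamma\quad\text{for all }x\in X, \tag{1}$$

$$\|\mathbf X\|_{2,p}\le Cm^\alpha\quad\text{for every } m\geq 1\text{ and every list }\mathbf X\text{ of }m\text{ distinct points of }X. \tag{2}$$

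Balcan and Berlind scale each example to unit $L_p$ norm before applying their condition on the data matrix. (Example 2 shows that the condition must be read this way.) Their hypotheses then give (1) and (2) with $\gamma=\gamma_{q,p}$, whether or not their sets of examples may contain repeats. Their conclusion is that a polynomial time learner, given $n$ examples, achieves

$$\mathsf{err}_D(h)=O\left(\frac1n\left(\Big(\frac{CB_p}{\gamma}\Big)^{\frac1{1-\alpha}}\log^2n+\log\frac n\delta\right)\right) \tag{3}$$

with probability at least $1-\delta$. Here $B_p$ is the upper Khintchine constant, so that $(\mathbb E|\sum_i\sigma_ia_i|^p)^{1/p}\le B_p\|a\|_2$ for independent uniform signs $\sigma_i$. Their proof uses the fat-shattering dimension at scale $\gamma/16$, so the $O(\cdot)$ absorbs a factor $16^{1/(1-\alpha)}$.

## 3 GENERALIZATION BOUND

We first show that a list of mistakes has a short sum, and then deduce the error bound.

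**Definition.** The *potential* of a list $\mathbf V$ is $\Phi(\mathbf V)=\sum_j(u_j^2/s_j)^p$, with $0/0=0$. Write $(\mathbf V,v)$ for the list with $v$ appended. We say that $\mathbf V$ *rejects* $v$ if $\Phi(\mathbf V,v)\le\Phi(\mathbf V,-v)$.

At least one of $v$ and $-v$ is always rejected. To bound the average of the two potentials we use the following inequality.

**Lemma 1** (Bonami). *For all real $a$ and $b$,*

$$\tfrac12\left(|a+b|^{2p}+|a-b|^{2p}\right)\le\left(a^2+(2p-1)b^2\right)^p .$$

*Proof.* The cases $a=0$ and $p=1$ are immediate. Otherwise the left side is a positive, even, $C^2$ function $f(b)$. By concavity of $t\mapsto t^{1-1/p}$,

$$f''=2p(2p-1)\cdot\tfrac12\left(|a+b|^{2p-2}+|a-b|^{2p-2}\right)\le 2p(2p-1)f^{1-1/p}.$$

Hence $g=f^{1/p}$ satisfies $g''\le\frac1pf^{1/p-1}f''\le2(2p-1)$. Since $g(0)=a^2$ and $g'(0)=0$, we get $g(b)\le a^2+(2p-1)b^2$. □

**Lemma 2.** *If each vector of $\mathbf V=(v^1,\dots,v^m)$ is rejected by the list of its predecessors, then*

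$$\Big\|\sum_i v^i\Big\|_p\le2\sqrt p\,\|\mathbf V\|_{2,p}.$$

*Proof.* Consider appending $v$ or $-v$ to a list. Fix a coordinate and drop its subscript. For either sign, $s$ becomes $r=\sqrt{s^2+v^2}$. If $r=0$ the coordinate contributes nothing. Otherwise put $\theta=s/r\in[0,1]$, so that $v^2=(1-\theta^2)r^2\le2(1-\theta)r^2$. Then

$$
\begin{aligned}
\frac{|u+v|^{2p}+|u-v|^{2p}}{2r^p}
&\le\Big(\frac{u^2+2pv^2}{r}\Big)^p\\
&\le\Big(\theta\,\frac{u^2}{s}+(1-\theta)\,4pr\Big)^p\\
&\le\Big(\frac{u^2}{s}\Big)^p+(4p)^p\,(r^p-s^p).
\end{aligned}
$$

The first step is Lemma 1. The last uses convexity of $t\mapsto t^p$, together with $\theta\le1$ and $\theta r^p\ge s^p$.

Summed over coordinates, the left side is the average of the two possible new potentials, and a rejected vector produces the smaller of the two. So appending a rejected vector increases $\Phi$ by at most $(4p)^p$ times the increase in $\sum_js_j^p$. Both start at zero, so $\Phi(\mathbf V)\le(4p)^p\sum_js_j^p$. By Cauchy–Schwarz,

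$$\sum_j|u_j|^p\le\Phi(\mathbf V)^{1/2}\Big(\sum_js_j^p\Big)^{1/2}\le(4p)^{p/2}\sum_js_j^p. \qquad\square$$

**The learner.** Start with $\mathbf V$ empty and read the labeled examples $(x^1,y^1),\dots,(x^n,y^n)$ in order. Just before example $t$, the current classifier $h_t$ labels a point $x$ as follows.

- If an earlier mistake was made on $x$ itself, use the label seen then.
- Otherwise output $-1$ if $\mathbf V$ rejects $x$, and $+1$ if it does not.

If $h_t(x^t)\ne y^t$, append $y^tx^t$ to $\mathbf V$. At the end, output the majority vote $h$ of $h_1,\dots,h_n$, breaking ties arbitrarily.

Given the vectors $u$ and $s$, evaluating $h_t$ takes one lookup and $O(d)$ operations. Training and prediction thus take polynomial time. The learner does not need to know $\gamma$, $C$ or $\alpha$.

**Theorem 1.** *Assume (1) and (2), and let $k=(2\sqrt p\,C/\gamma)^{1/(1-\alpha)}$. The learner makes at most $k$ mistakes, and with probability at least $1-\delta$,*

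$$\mathsf{err}_D(h)\le\frac4n\Big(k+\ln\frac1\delta\Big).$$

*Proof.* Mistakes occur at distinct points. Each appended vector $y^tx^t$ is rejected by the current list: if $y^t=+1$ then $x^t$ was rejected, and if $y^t=-1$ then $x^t$ was not rejected, so $-x^t$ was. If there are $M\geq1$ mistakes, then (1), Hölder's inequality, Lemma 2 and (2) give

$$\gamma M\le w^*\cdot\sum_iv^i\le\Big\|\sum_iv^i\Big\|_p\le2\sqrt p\,CM^\alpha .$$

Hence $M\le k$.

Let $e_t=\mathsf{err}_D(h_t)$, and let $\ell_t\in\{0,1\}$ indicate a mistake on example $t$. Given the earlier examples, $2^{-\ell_t}$ has mean $1-e_t/2\le\exp(-e_t/2)$. Conditioning successively gives

$$\mathbb E\Big[2^{-M}\exp\Big(\tfrac12\sum_te_t\Big)\Big]\le1 .$$

By Markov's inequality, $\sum_te_t\le2(k+\ln(1/\delta))$ with probability at least $1-\delta$. Wherever $h$ errs, at least half of the $h_t$ err, so $\mathsf{err}_D(h)\le\frac2n\sum_te_t$. □

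To compare with (3), take $m=\lceil p\rceil$ coefficients equal to $1$ in the definition of $B_p$. All $m$ signs agree with probability $2^{1-m}\ge2^{-p}$, so $B_p\sqrt m\ge m/2$ and hence $\sqrt p\le2B_p$. Therefore

$$k\le(4CB_p/\gamma)^{1/(1-\alpha)}.$$

Theorem 1 thus implies (3) uniformly in $p$, with $4$ in place of the hidden $16$ and with no $\log n$.

### 3.1 Examples

**Example 1. The rule for $p=1$.** Expanding the squares shows that, away from past mistakes, the learner predicts $+1$ exactly when

$$\sum_j\frac{u_jx_j}{\sqrt{s_j^2+x_j^2}}>0 .$$

This is the Perceptron with an AdaGrad-type scaling of each coordinate. When $\alpha=1/2$ it makes at most $4C^2/\gamma^2$ mistakes.

**Example 2. Why the examples are scaled first.** This variant of Balcan and Berlind's first example shows that the margin and the matrix norm must refer to the same scaling. Let $p=1$, let $D$ be uniform on the scaled basis vectors $e_1,e_2/d,\dots,e_d/d$, and let $w^*\in\{-1,1\}^d$. Then $\gamma_{\infty,1}=1$ and $\sup_x\|x\|_1=1$, and any $m$ of these examples satisfy $\|\mathbf X\|_{2,1}\le2\sqrt m$. Yet if $d=2n$ and $w^*$ is uniformly random, at least half of the points go unseen, so every learner has expected error at least $1/4$. Thus (3) fails if $C$ and $\alpha$ are measured before normalization. Our theorems hold for any scaling under which both (1) and (2) hold.

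## 4 THE CASE OF THE $L_qL_p$ SVM

The proof of (3) is complete, but the classifier of Section 3 need not be linear. We now use Lemma 2 to bound the error of every linear separator with a large margin on the sample. The idea is to apply the lemma to differences between a well-classified point and a misclassified one. Put

$$K=(4\sqrt p\,C/\gamma)^{1/(1-\alpha)}\le(8CB_p/\gamma)^{1/(1-\alpha)}.$$

Fix $x^1,\dots,x^{2n}\in X$ and write $z^i=h^*(x^i)x^i$.

**Definition.** A *code* is a sequence of indices $(a_1,b_1,\dots,a_m,b_m)$, possibly followed by one more index $c$. Its list is $\mathbf V=(z^{a_t}-z^{b_t})_{t\le m}$. An index $i$ is *fresh* if $z^i$ differs from every $z^{a_t}$ and $z^{b_t}$. The code *names* the set consisting of

- all $i$ such that $z^i$ equals some $z^{b_t}$, and
- if $c$ is present, all fresh $i$ such that $\mathbf V$ rejects $z^i-z^c$.

**Lemma 3.** *Let $\|w\|_q\le1$, $P=\{i:w\cdot z^i\ge\gamma\}$ and $E=\{i:w\cdot z^i\le0\}$. Some code of length at most $2K+1$ names a set that is disjoint from $P$ and has at least $|E|/2$ elements.*

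*Proof.* Start with the empty code. While there are fresh $a\in P$ and $b\in E$ such that $\mathbf V$ rejects $z^a-z^b$, append $(a,b)$. After $m\geq 1$ steps the $z^{a_t}$ are distinct, and so are the $z^{b_t}$. Hence $\|\mathbf V\|_{2,p}\le2Cm^\alpha$ by (2) and the triangle inequality. Hölder's inequality and Lemma 2 give

$$\gamma m\le w\cdot\sum_t(z^{a_t}-z^{b_t})\le4\sqrt p\,Cm^\alpha,$$

so the process stops with $m\le K$.

The code now names exactly the indices of $E$ that are not fresh. If this is all of $E$, we are done. Otherwise, recall that for any $i$ and $c$, equal or not, $\mathbf V$ rejects $z^i-z^c$ or $z^c-z^i$. By averaging, there is a fresh $c\in E$ such that $\mathbf V$ rejects $z^i-z^c$ for at least half of the fresh $i\in E$. Appending $c$ adds these indices to the named set. It adds no index of $P$, because the process had stopped. □

**Theorem 2.** *Assume (2). With probability at least $1-\delta$, every $w$ with $\|w\|_q\le1$ and $y^i(w\cdot x^i)\ge\gamma$ on all $n$ training examples satisfies*

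$$\mathsf{err}_D(w)\le\epsilon:=\frac4n\Big((2K+1)\log_2(2n+1)+\log_2\frac2\delta\Big).$$

*Proof.* Draw $2n$ examples, and let a uniformly random set $T$ of $n$ indices be the training set. Let $\beta$ be the probability that some $w$ violates the claim.

Given a training set with such a $w$, the number of other examples with $w\cdot z^i\le0$ is binomial with mean greater than $\epsilon n\ge8$. By Chebyshev's inequality, this number is at least $\epsilon n/2$ with probability at least $1/2$. By Lemma 3, with probability at least $\beta/2$, some code of length at most $2K+1$ names a set of at least $\epsilon n/4$ indices that misses $T$.

Now condition on the $2n$ examples. There are at most $(2n+1)^{2K+1}$ codes of length at most $2K+1$, and the sets they name do not depend on $T$. A fixed set of $f$ indices misses $T$ with probability at most $2^{-f}$. Hence

$$\beta/2\le(2n+1)^{2K+1}\,2^{-\epsilon n/4}=\delta/2. \qquad\square$$

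The $L_qL_p$ SVM maximizes the margin on the normalized sample, so by (1) its solution, scaled to unit $L_q$ norm, has margin at least $\gamma$. Theorem 2 therefore gives (3) for that algorithm, with $\log n$ in place of $\log^2n$.

## 5 DISCUSSION

The original proof uses the $L_{2,p}$ norm to show that every set of examples has some choice of signs with a short sum. This rules out shattering, and a general theory is then needed to obtain a learner. Lemma 2 shows that such signs can be chosen one at a time, at the cost of a constant factor. A rule for choosing signs online is already a learner: it predicts the opposite sign, so that each mistake carries the sign the rule would have chosen. Nothing further is needed to bound the number of mistakes.
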